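# Score Adjustment for Several Proper Scoring Rules at Once: Sharp Limits of Safe Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier whose average output differs from the known class distribution can be improved without labels, by adjusting its scores. The guarantee is tied to one proper scoring rule, and the same adjustment can increase the loss under another. We ask how close the scores can be brought to the class distribution if none of several losses may increase, whatever the labels are. For two classes and any $m$ continuous strictly proper rules, we show that no class need remain overestimated by more than a factor of $m$, and that this factor is optimal. The decomposition into adjustment loss and post-adjustment loss then holds as an inequality for all $m$ rules together. For Brier score and log-loss on $k$ classes the optimal factor is exactly $k$, and on two classes the optimal additive error is $0.10609\ldots$. With three or more classes many other pairs of rules have no finite factor, and we determine which sets of power scores have one.

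## 1 Introduction

Class probability estimates are rarely judged by a single measure. Brier score and log-loss are commonly reported side by side, and users with different decision problems care about different proper scoring rules. A post-processing step is therefore most useful if it harms none of them.

Perfect calibration has this property, but it requires labelled data. Kull and Flach [7] introduced *adjustment* as a cheaper step, which needs only the class distribution and makes the average score equal to it. They proved that additive adjustment reduces Brier score and that multiplicative adjustment reduces log-loss. Their running example also shows that each procedure can increase the other loss. Later work supplied an adjustment procedure for each proper loss separately [4]. In a related setting, there are impossibility results for improving a whole family of losses while meeting a constraint exactly [8].

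A user can, however, adjust only part of the way. This raises a quantitative question: *how much of the mismatch with the class distribution can be removed while every one of several guarantees is kept?* It is not obvious that any bound is possible, since two rules can differ by an unbounded factor in their sensitivity to the same change of score.

We measure the remaining mismatch by the largest factor by which a class is overestimated. With two classes, the number of rules alone bounds this factor. With more classes the choice of rules is decisive, and Brier score with log-loss is a borderline case. Table 1 summarises the results.

**Table 1.** The smallest factor of overestimation that can always be reached without risking an increase in any of the losses.

| Classes | Scoring rules | Factor |
|---|---|---|
| $2$ | any $m$ rules | at most $m$, with equality for some rules |
| $k\ge2$ | Brier score and log-loss | exactly $k$ |
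| $k\ge3$ | log-loss and the power score with exponent $\beta>1$ | finite if and only if $\beta\le2$ |
| $k\ge3$ | Brier score and spherical score | infinite |
| $k\ge4$ | any two non-proportional bounded separable rules | infinite |

Section 2 defines safe scores and the adjustment factor. Section 3 treats two classes, Section 4 treats Brier score with log-loss, and Section 5 treats other multi-class rules. Section 6 discusses computation, Section 7 reviews related work and Section 8 concludes. The proofs are given in the Appendix.

## 2 Proper Scoring Rules and Safe Scores

### 2.1 Scoring Rules

Let $\Delta$ be the set of probability vectors over $k$ classes, and let the unit vector $e_j$ represent class $j$. A scoring rule assigns a loss $\phi(a,e_j)\in[0,\infty]$ to the estimate $a\in\Delta$, with $\phi(e_j,e_j)=0$. For $q\in\Delta$ we write

$$\phi(a,q)=\sum_j q_j\,\phi(a,e_j),\qquad \mathsf d(a,q)=\phi(a,q)-\phi(q,q),$$

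with $0\cdot\infty=0$. Throughout the paper, every rule is continuous in $a$, finite when all entries of $a$ are positive, and strictly proper, meaning that $\mathsf d(a,q)>0$ for $a\ne q$. Examples are Brier score $\|a-e_j\|^2$, log-loss $-\ln a_j$ and spherical score $1-a_j/\|a\|$, where the norm is Euclidean.

### 2.2 Label Information and Safety

Let $X$ be a random instance taking finitely many values, each with positive probability, and let $Y$ be its label vector. By *scores* we mean a function of $X$ with values in $\Delta$. The original scores $S$ are assumed to have positive entries. If $Q=\mathbb E[Y|X]$ is the true posterior, then scores $A$ have expected loss

$$L(A,Q)=\mathbb E[\phi(A,Q)].$$

We represent our knowledge of the labels by a non-empty closed convex set $K$ of candidates for $Q$. The main case is a known class distribution $\pi$:

$$K_\pi=\{Q:\mathbb E[Q]=\pi\}.$$

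For a test set with known class counts, $K_\pi$ is the convex hull of the labellings with these counts.

**Definition 1.** *Let $\Phi=\{\phi_1,\dots,\phi_m\}$ be scoring rules with expected losses $L_1,\dots,L_m$. Scores $A$ are* safe *if $L_l(A,Q)\le L_l(S,Q)$ for all $l$ and all $Q\in K$.*

### 2.3 The Adjustment Factor

**Definition 2.** *Scores $A$ are* adjusted within a factor $\kappa$ *if $\mathbb E[A_j]\le\kappa\pi_j$ for every class $j$. The* adjustment factor $\kappa_k(\Phi)$ *is the infimum of those $\kappa$ for which every $k$-class task $(X,S,\pi)$ has scores that are safe for $K_\pi$ and adjusted within a factor $\kappa$. It is infinite if no such $\kappa$ exists.*

Factor 1 means $\mathbb E[A]=\pi$, which is adjustment in the sense of [7]. It can be reached for a single rule [4]. Adding rules to $\Phi$ can only increase the factor.

*Example 1.* A binary test set has a small group of 20 instances and a large group of 1200, and is known to contain 15 positives. Model 1 gives the positive class probability 0.64 in the small group and 0.01 in the large group. It thus predicts 24.8 positives, which is 65% too many. Nevertheless, no change to its scores is safe for both Brier score and log-loss.

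To see this, let $P$ spread the positives evenly over the small group, and let $P'$ spread them evenly over the large group. Their values $(p,q)$ are $(0.75,0)$ in the small group and $(0,0.0125)$ in the large group. The contribution of one instance to $L^{\mathsf{BS}}(A,P)+0.1584\,L^{\mathsf{LL}}(A,P')$ is strictly convex in its score $a$, with derivative proportional to

$$4(a-p)+0.1584\,\frac{a-q}{a(1-a)}.$$

This vanishes at the model's score in both groups. Any change therefore increases the sum, and hence one of the two losses.

## 3 Two Classes and the Inequality $L\ge AL+PL$

For two classes we identify probability vectors with their first entries. Each rule has a continuous, strictly increasing *link*

$$\psi_l(a)=\phi_l(a,0)-\phi_l(a,1).$$

The coherent adjustments of [7] move the link by the same amount on every instance. A downward move by $b\ge0$, stopped at score zero, is

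$$T_l(s,b)=\min\{a\in[0,1]:\psi_l(a)\ge\psi_l(s)-b\}.$$

For Brier score this subtracts a constant, and for log-loss it multiplies the odds by a constant.

### 3.1 Cautious Adjustment

If $S$ is not adjusted within a factor $m$, then we may name the classes so that $\mathbb E[S]>m\pi$. We let each rule propose its own downward move, and on each instance we accept the proposal that changes the score least. We call this *cautious adjustment*:

$$A=\max_{l}\,T_l(S,b_l).$$

**Theorem 1 (Cautious adjustment).** *Let $k=2$ and $\mathbb E[S]>m\pi>0$. For any $m$ rules there exist $b_1,\dots,b_m>0$ such that cautious adjustment gives $\mathbb E[A]=m\pi$ and, for all $Q\in K_\pi$,*

$$L_l(S,Q)\ \ge\ \mathbb E[\mathsf d_l(S,A)]+L_l(A,Q),\qquad l=1,\dots,m.\tag{1}$$

In the terminology of [7], the terms on the right are adjustment loss $AL$ and post-adjustment loss $PL$. Since $A\ne S$, all $m$ losses strictly decrease. If log-loss is among the rules, then $A$ is a strictly increasing function of $S$. The ranking, the calibrated scores and the grouping loss are then unchanged, so nothing is lost for later calibration.

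The factor $m$ has a simple explanation. The worst labelling for a rule puts the positives where that rule's link has moved furthest. The rule is protected if these instances retain predicted mass $\pi$. Different rules may need this protection on different instances.

In our running example, let Model 2 output 0.8 in the small group and 0.05 in the large group. Cautious adjustment takes the larger of the scores obtained by subtracting 0.05 and by multiplying the odds by $19/79$. Table 2 compares it with the two procedures of [7].

**Table 2.** Adjustments of Model 2. The last two columns give the worst change in total loss over all labellings with 15 positives.

| Scores | Small group | Large group | Predicted positives | Brier score | Log-loss |
|---|---|---|---|---|---|
| original | 0.8 | 0.05 | 76 | $0$ | $0$ |
| additive | 0.75 | 0 | 15 | $-6.1$ | $+\infty$ |
| multiplicative | 0.342 | 0.0068 | 15 | $+0.7$ | $-46.6$ |
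| cautious | 0.75 | 0.0125 | 30 | $-5.7$ | $-29.5$ |

### 3.2 Arbitrary Label Information

The same factor can be reached for any convex label information.

**Theorem 2.** *Let $k=2$. For any $m$ rules and any $K$ there exist scores $A$ and $P^1,\dots,P^m\in K$ such that (1) holds for all $Q\in K$ and, on every instance,*

$$\min_l P^l\le A\le\max_l P^l.$$

*Hence the average $R\in K$ of $P^1,\dots,P^m$ satisfies $A\le mR$ and $1-A\le m(1-R)$. In particular, $\kappa_2(\Phi)\le m$.*

For example, suppose class proportions are known in many overlapping subgroups. Then one set of safe scores is adjusted within a factor $m$ in all of them.

### 3.3 The Factor $m$ Cannot Be Improved

The bound is attained within the Beta family of rules [1].

**Theorem 3.** *The $m$ rules*

$$\phi_l(a,0)=\int_0^a t^{l}\,dt,\qquad \phi_l(a,1)=\int_a^1(1-t)\,t^{l-1}\,dt,\qquad l=1,\dots,m,$$

*have adjustment factor exactly $m$.*

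## 4 Brier Score and Log-Loss

### 4.1 The Factor Equals the Number of Classes

With more classes, the rules can also disagree about which classes should receive the probability taken from an overestimated one. For the two most common rules we can determine the exact cost of this disagreement.

**Theorem 4.** *Let $\Phi$ consist of Brier score and log-loss, and let $k\ge2$. For any $K$ there exist scores $A$ and $P,P'\in K$ such that*

$$A_j\le\max\{P_j,(k-1)P'_j\}$$

*on every instance and for every class, and such that both losses satisfy*

$$L(S,Q)\ \ge\ \tfrac15\,\mathbb E\|S-A\|^2+L(A,Q)\qquad\text{for all }Q\in K.$$

*Moreover, $\kappa_k(\Phi)=k$.*

For $K=K_\pi$ it follows that both losses fall by at least $\frac15\sum_j\max\{0,\mathbb E[S_j]-k\pi_j\}^2$. We do not claim that the constant $\frac15$ is optimal.

### 4.2 The Additive Error for Two Classes

A bound on the factor is informative for rare classes, but says nothing about balanced ones. For two classes there is also a sharp additive bound. Let

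$$\delta=\max_{0\le x\le1}\frac{x^2(1-x^2)}{1+2x}=0.10609\ldots,$$

where the maximum is attained at the positive root $x\approx0.6465$ of $3x^3+2x^2-x-1$.

**Theorem 5.** *For $k=2$ and $K=K_\pi$, the scores in Theorem 4 can be chosen so that also $|\mathbb E[A]-\pi|\le\delta$. For every $\delta'<\delta$ there is a task with $|\mathbb E[S]-\pi|>\delta'$ in which the only safe scores are $S$.*

Thus a mismatch above 10.61 percentage points always allows both losses to be reduced without labels, and no threshold below $\delta$ has this property.

## 5 Other Rules with More Than Two Classes

Theorems 2 and 4 might suggest a general bound in terms of $m$ and $k$. There is none, even for two rules and three classes. We call a rule *separable* if

$$\phi(a,y)=\sum_j\int_{y_j}^{a_j}(t-y_j)\,w(t)\,dt$$

for every label vector $y$, where the weight $w$ is positive and continuous on $(0,1]$. Such a rule is bounded exactly when $\int_0^1w<\infty$. The *power score* with exponent $\beta\ge1$ has $w(t)=t^{\beta-2}$. Exponent 1 gives log-loss and exponent 2 gives half the Brier score.

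**Theorem 6.** *The adjustment factor is infinite for each of the following pairs:*

*(a) Brier score and spherical score, if $k\ge3$;*

*(b) two bounded separable rules, if $k\ge4$ and $w_1/w_2$ is not constant, or if $k=3$ and $w_1/w_2$ takes different values at $t$ and $1-t$ for some $t\in(0,1)$.*

*In each case there is a task with $\pi_1=0$ in which all safe scores have $\mathbb E[A_1]>0$.*

For these pairs, even a class known to be absent cannot always be safely removed from the predictions. Among power scores we obtain a complete classification, in which Brier score is the last rule that can be paired with log-loss.

**Theorem 7.** *Let $k\ge3$ and let $\Phi$ consist of two or more distinct power scores. Then $\kappa_k(\Phi)$ is finite if and only if $\Phi$ consists of log-loss and one power score with $1<\beta\le2$. In that case $\kappa_k(\Phi)\le k$.*

## 6 Algorithms

The scores in Theorems 4 and 5 are obtained by minimising the worst change in loss,

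$$F(A)=\max_{l}\,\sup_{Q\in K}\,\big[L_l(A,Q)-L_l(S,Q)\big].\tag{2}$$

For $K=K_\pi$ and scores with finite losses, linear programming duality rewrites the supremum as

$$\min_{b\in\mathbb R^k}\ \Big\{\pi\cdot b+\mathbb E\max_j\big[\phi_l(A,e_j)-\phi_l(S,e_j)-b_j\big]\Big\}.$$

For Brier score and log-loss this gives a convex program whose size is proportional to $k$ times the number of instances. Theorems 1 and 2 allow non-convex losses. Their proofs use fixed points, and we make no claim about the complexity of finding them.

## 7 Related Work

Adjustment, coherence and the identity $L=AL+PL$ are due to Kull and Flach [7]. Heiser, Allikivi and Kull [4] extended the guaranteed reduction to any single proper loss by convex optimisation. The underlying Pythagorean inequality for Bregman projections is also the basis of the domination theorem of Predd *et al.* [10] and of recent label-free post-processing [6]. The case $m=1$ of Theorem 2 is this known inequality.

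In formal epistemology, the fact that different rules can require different corrections is known as Bronfman's objection [9]. Mohri, Schneider and Wu [8] consider improvement under families of Bregman divergences. They show that a natural minimax projection can fail, and they prove impossibility and rigidity results for universal improvement. So the conflict between rules is known. To our knowledge, earlier work does not determine how nearly the constraint can be met while all the guarantees are kept.

Omniprediction [3] and proper calibeating [2] give guarantees for many losses at once, but use observed labels. Our Lemma 1 adapts the standard argument that a unique Bayes rule is admissible.

## 8 Conclusions

Adjustment can serve several proper scoring rules at once if it is allowed to stop short of the class distribution. The sharp factor is $m$ for $m$ rules on two classes, and $k$ for Brier score and log-loss on $k$ classes. Both upper bounds extend to arbitrary convex label information. It remains open to characterise all multi-class families with a finite factor, and to find the additive error for more than two classes. Our bounds concern the worst case, and we have not studied how far safe adjustment goes on typical data.

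## Appendix: Proofs of the Theorems

We use two classical results in Euclidean space.

- **Kakutani [5].** A set-valued map of a non-empty compact convex set into itself has a fixed point if its graph is closed and its values are non-empty and convex.
- **Sion [11].** Let $H$ be real and continuous on $U\times Z$, where $U$ is convex and $Z$ is compact and convex. If $H$ is convex in the first argument and concave in the second, then $\inf_U\max_ZH=\max_Z\inf_UH$.

For two classes we have $\phi(s,q)=\phi(s,0)-q\psi(s)$. Whenever the links are finite, this gives

$$\phi(s,q)-\phi(a,q)=\mathsf d(s,a)+(\psi(s)-\psi(a))(a-q).$$

Taking $q=s$ shows that $\psi$ is strictly increasing. The identity also shows that (1) follows from

$$\mathbb E[D_l\,(A-Q)]\ge0,\qquad\text{where }D_l=\psi_l(S)-\psi_l(A).\tag{3}$$

**Proof of Theorem 1:** For $0<s<1$, the function $T_l(s,b)$ is continuous and non-increasing in $b$, equals $s$ at $b=0$, and tends to 0 as $b\to\infty$. Choose $B$ with $\mathbb E[T_l(S,B)]<\pi$ for all $l$.

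Consider pairs $(b,\chi)$, where $b\in[0,B]^m$ and $\chi$ assigns to each instance a probability vector over the $m$ rules. Put $A=\max_lT_l(S,b_l)$. Map $(b,\chi)$ to the set of pairs $(b',\chi')$ such that:

- each $b'_l$ maximises $b'_l\,(\mathbb E[A\chi_l]-\pi)$ over $[0,B]$;
- on each instance, $\chi'$ is supported on the rules with $T_l(S,b_l)=A$.

The values are non-empty and convex, and the graph is closed by continuity. Let $(b,\chi)$ be a fixed point.

If $\mathbb E[A\chi_l]>\pi$, then $b_l=B$ and so $\mathbb E[A\chi_l]\le\mathbb E[T_l(S,B)]<\pi$, a contradiction. Hence $\mathbb E[A\chi_l]\le\pi$ for all $l$, and $\mathbb E[A]\le m\pi<\mathbb E[S]$. No $b_l$ is zero, as this would give $A=S$. The first condition now forces $\mathbb E[A\chi_l]=\pi$ for all $l$, so $\mathbb E[A]=m\pi$.

From $T_l(S,b_l)\le A\le S$ we get $0\le D_l\le b_l$. Where $A\chi_l>0$ we have $A=T_l(S,b_l)>0$, and hence $D_l=b_l$. For $Q\in K_\pi$ it follows that

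$$\mathbb E[D_lA]\ge\mathbb E[D_lA\chi_l]=b_l\pi\ge\mathbb E[D_lQ],$$

which is (3). □

**Proof of Theorem 2:** First suppose that all members of $K$ take values in $(0,1)$. Given $(P^1,\dots,P^m)\in K^m$, let $A$ be, on each instance, the point of $[\min_lP^l,\max_lP^l]$ nearest to $S$. Then $A$ and $D_l$ depend continuously on the tuple. Map the tuple to

$$\prod_{l=1}^m\ \operatorname*{arg\,max}_{Q\in K}\ \mathbb E[D_lQ].$$

Kakutani's theorem gives a fixed point. On an instance with $S>A$ we have $D_l>0$ and $A\ge P^l$. On an instance with $S<A$ we have $D_l<0$ and $A\le P^l$. Therefore, for all $Q\in K$,

$$\mathbb E[D_l(A-Q)]\ge\mathbb E[D_l(A-P^l)]\ge0,$$

which is (3).

For general $K$, apply this to $(1-\varepsilon)K+\varepsilon S$ and call the resulting scores $A^\varepsilon$. As losses are non-negative, every $Q\in K$ satisfies

$$L_l(S,(1-\varepsilon)Q+\varepsilon S)\ge\mathbb E[\mathsf d_l(S,A^\varepsilon)]+(1-\varepsilon)L_l(A^\varepsilon,Q).$$

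Let $\varepsilon\to0$ along a sequence on which the scores and the tuples converge. The limit tuple lies in $K^m$ and still encloses the limit scores. The function $\phi_l(a,a)=\inf_{0<x<1}\phi_l(x,a)$ is upper semicontinuous in $a$, so $\mathsf d_l(S,\cdot)$ is lower semicontinuous. Hence (1) holds in the limit. □

For the remaining proofs, fix weights $\lambda_l\ge0$, not all zero. A *pool* of $(p^1,\dots,p^m)\in\Delta^m$ is a minimiser over $\Delta$ of

$$G(a)=\sum_l\lambda_l\,\phi_l(a,p^l).$$

The pools form a non-empty compact set. Let $h$ denote the smallest first entry of a pool.

**Lemma 1.** *Let the rules be invariant under permutations of classes $2,\dots,k$. Let $P^1,\dots,P^m$ be scores with a common mean $\pi_1$ for class 1, and evaluate $h$ at their values on each instance. For every $\varepsilon>0$ there is a task with class 1 proportion $\pi_1$ in which all safe scores satisfy $\mathbb E[A_1]>\mathbb E[h]-\varepsilon$.*

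*Proof.* Include in the instance an independent uniformly random permutation of classes $2,\dots,k$, and apply it to all $P^l$. This preserves $h$ and gives all $P^l$ the same mean vector $\pi$. Let $S^*$ be a pool on each instance, and let $S^{(n)}\to S^*$ have positive entries.

Suppose that every $S^{(n)}$ has safe scores $A^{(n)}$ with $\mathbb E[A^{(n)}_1]\le\mathbb E[h]-\varepsilon$. Applying safety for $\phi_l$ at $P^l$ and summing with weights $\lambda_l$ gives $\mathbb E[G(A^{(n)})]\le\mathbb E[G(S^{(n)})]$. By continuity, a limit point $A$ satisfies $\mathbb E[G(A)]\le\mathbb E[G(S^*)]<\infty$. Thus $A$ is a pool on each instance and $\mathbb E[A_1]\ge\mathbb E[h]$, a contradiction. □

Call a tuple *of type $l$* if $p^l_1=\eta_l>0$ and $p^r_1=0$ for $r\ne l$. Take one instance of each type, with probabilities proportional to $1/\eta_l$, and let $h_l$ be the corresponding values of $h$. The class 1 means then agree, so Lemma 1 gives

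$$\kappa_k(\Phi)\ge\sum_l h_l/\eta_l.\tag{4}$$

**Proof of Theorem 3:** The upper bound is Theorem 2. Up to a term independent of $a$,

$$\phi_l(a,q)=\frac{a^{l+1}}{l+1}-\frac{qa^l}{l}.$$

Let $0<\varepsilon<1$, $\lambda_r=\varepsilon^{(m-r)^2}$ and $\eta_l=\varepsilon^{2(m-l)}$. For the tuple of type $l$, substitute $a=\eta_lz$ and divide $G$ by $\lambda_l\eta_l^{l+1}$. Up to a constant, the result is

$$f_l(z)+\sum_{r\ne l}\varepsilon^{(r-l)^2}\frac{z^{r+1}}{r+1},\qquad f_l(z)=\frac{z^{l+1}}{l+1}-\frac{z^l}{l}.$$

Comparison with $z=1$ shows that every pool has $f_l(z)\le f_l(1)+m\varepsilon$. Since $f_l$ is strictly decreasing on $[0,1]$, we get $\liminf_{\varepsilon\to0}h_l/\eta_l\ge1$. Now (4) gives $\kappa_2(\Phi)\ge m$. □

**Lemma 2.** *Let two rules be convex in the estimate. Then $F$ in (2) has a minimiser. There exist $P,P'\in K$ and weights $\lambda,\mu\ge0$ with $\lambda+\mu=1$ such that every minimiser $A$ is a pool of $(P,P')$ on each instance, and*

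$$-F(A)=\mathbb E[G(S)-G(A)]\ge0.$$

*Proof.* The set $Z$ of all pairs $z=(\lambda P,\mu P')$ with $P,P'\in K$ and such weights is compact and convex. Define

$$H(A,z)=\lambda[L_1(A,P)-L_1(S,P)]+\mu[L_2(A,P')-L_2(S,P')].$$

This is linear in $z$, convex and continuous in $A$ with values in $(-\infty,\infty]$, and $F=\sup_zH$.

Apply Sion's theorem with $A$ ranging over scores with positive entries, where $H$ is finite. It gives $z^*$ with $v:=\inf F=\inf H(\cdot,z^*)$. By continuity, $F(A)\ge H(A,z^*)\ge v$ for all scores $A$. A limit point $A$ of a minimising sequence has $H(A,z)\le v$ for every $z$, so $F(A)=v$. Every minimiser of $F$ therefore minimises $H(\cdot,z^*)=\mathbb E[G(\cdot)-G(S)]$, with value $v$. This minimisation separates over instances. □

**Proof of Theorem 4:** Take $A,P,P'$ from Lemma 2, and let $s,a,p,q$ be the values of $S,A,P,P'$ on one instance. Up to a constant,

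$$G(a)=\lambda\|a-p\|^2-\mu\sum_jq_j\ln a_j.$$

We show that $a_i\le\max\{p_i,(k-1)q_i\}$ and $G(s)-G(a)\ge\frac15\|s-a\|^2$. If $\mu=0$, then $a=p$ and both claims hold.

Let $\mu>0$. At a minimiser, $a_j=0$ implies $q_j=0$. The partial derivatives of $G$ equal a constant $c$ where $a_j>0$, and are at least $c$ elsewhere. Equivalently,

$$\rho_j:=2\lambda(a_j-p_j)-c\ge0,\qquad\rho_ja_j=\mu q_j\qquad\text{for all }j.\tag{5}$$

By convexity these conditions are also sufficient. Since $\sum_j\rho_ja_j=\mu$, we have $\max_j\rho_j\ge\mu$.

*Upper bound.* The average of $\rho_1,\dots,\rho_k$ is $-c$. If $a_i>p_i$, then $\rho_i$ is at least this average, so $(k-1)\rho_i\ge\sum_{j\ne i}\rho_j$. Hence $(k-1)\rho_i\ge\max_j\rho_j\ge\mu$, and (5) gives $a_i\le(k-1)q_i$. For $K=K_\pi$ we conclude that $\mathbb E[A_i]\le\pi_i+(k-1)\pi_i=k\pi_i$.

*Decrease in loss.* Using (5) and $\sum_j(s_j-a_j)=0$,

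$$G(s)-G(a)=\lambda\|s-a\|^2+\sum_j\rho_j\Big[s_j-a_j+a_j\ln\frac{a_j}{s_j}\Big].$$

The brackets are non-negative and add up to the Kullback–Leibler divergence. By Pinsker's inequality their sum is at least $\frac12\|s-a\|_1^2$. This is at least $\|s-a\|^2$, because the entries of $s-a$ sum to zero. Any two $\rho_j$ differ by at most $4\lambda$, so each is at least $\max\{0,\mu-4\lambda\}$. Therefore

$$G(s)-G(a)\ge\big(\lambda+\max\{0,1-5\lambda\}\big)\|s-a\|^2\ge\tfrac15\|s-a\|^2.$$

By Lemma 2, the expectation of this bound applies to both losses and all $Q\in K$.

*Lower bound.* Use the weights $\lambda=\frac12$ and $\mu=\varepsilon\in(0,1)$, for which pools are unique. Given $a\in\Delta$ and $\rho\ge0$ with $\sum_j\rho_ja_j=\varepsilon$, define

$$p_j=a_j-\rho_j+\frac1k\sum_i\rho_i,\qquad q_j=\rho_ja_j/\varepsilon.$$

If $p\ge0$, then $p,q\in\Delta$ and (5) shows that $a$ is their pool.

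For type 1, let $z>0$ satisfy $k(k-1)z^2=\varepsilon$, and take $a=(1-(k-1)z,z,\dots,z)$ and $\rho=(0,kz,\dots,kz)$. Then $p=e_1$, $q_1=0$ and $a_1/p_1\ge1-\sqrt\varepsilon$.

For type 2, take $a_j=\eta$ for $j\ne2$ and $a_2=1-(k-1)\eta$. Let $\rho=(\rho_1,\rho_2,0,\dots,0)$ solve

$$(k-1)\rho_1-\rho_2=k\eta,\qquad\eta\rho_1+a_2\rho_2=\varepsilon.$$

The first equation gives $p_1=0$. As $\eta\to0$ we have $\rho_2\to\varepsilon$ and $\rho_1\to\varepsilon/(k-1)$. Thus $\rho\ge0$ and $p\ge0$ for small $\eta>0$, and $a_1/q_1=\varepsilon/\rho_1\to k-1$.

By (4), $\kappa_k(\Phi)\ge k-\sqrt\varepsilon$ for every $\varepsilon\in(0,1)$. □

**Proof of Theorem 5:** Take the same scores $A$. If $\lambda=0$ or $\mu=0$, then $A\in K_\pi$ and the bound is immediate. Otherwise identify vectors with their first entries, and put $\theta=\mu/(4\lambda)$, $u=p-a$ and $v=q-a$. By (5),

$$4\lambda u=\rho_2-\rho_1,\qquad\rho_1a=\mu q,\qquad\rho_2(1-a)=\mu(1-q).$$

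Together with $\rho\ge0$ and $0\le p\le1$, these give

$$\theta v=-a(1-a)u,\qquad(1-a)u\le\theta,\qquad-au\le\theta,\qquad-a\le u\le1-a.\tag{6}$$

Both $u$ and $v$ have expectation $\pi-\mathbb E[A]$. By symmetry between the classes, it suffices to find $\gamma$, depending only on $\theta$, such that (6) implies

$$W:=\gamma u+(1-\gamma)v=u\Big[\gamma-\frac{(1-\gamma)a(1-a)}{\theta}\Big]\le\delta.$$

We may assume $W>0$. Write $y=1-a$.

*Case $\theta\ge0.16$.* Take $\gamma=\delta/\theta<\frac23$. If $u<0$, then $|u|\le a$, and $W\le\delta$ follows from

$$a^2y\le\delta\,(\theta+a+a^2y/\theta).$$

This holds because $\theta+a^2y/\theta\ge2a\sqrt y$, while $\delta(1+2\sqrt y)\ge ay$ by the definition of $\delta$.

If $u>0$, then $W\le(u/\theta)\,[\delta-y(1-y)/3]$. For $y\ge3\delta$, the bound $u/\theta\le1/y$ gives

$$W\le\delta+(1-y)(\delta/y-\tfrac13)\le\delta.$$

For $y<3\delta<\frac13$, the bound $u\le y$ gives

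$$W\le y(\delta-2y/9)/\theta\le9\delta^2/(8\theta)<\delta.$$

*Case $\theta=r^2$ with $0<r<0.4$.* Take $\gamma=1-r$, so that $W=u(r-a)(1-r-a)/r$. This is positive in only three situations.

- If $a<r$ and $u>0$, then $u\le r^2/(1-a)$ gives $W\le r^2(1-r)\le0.096$.
- If $a>1-r$ and $u>0$, then $u\le y$ gives $W\le y(r-y)/r\le r/4\le0.1$.
- If $r<a<1-r$ and $u<0$, then $|u|\le r^2/a$ gives

$$W\le r\Big(1-a-\frac{r(1-r)}a\Big)\le r\big(1-2\sqrt{r(1-r)}\big)\le r(1-2.4r)<0.105.$$

All three bounds are below $\delta$.

*Sharpness.* Let $x$ attain the maximum defining $\delta$, and put $a=1-x^2$ and $\theta=ax$. For small $\eta>0$, consider two instances on which $(S,P,P')$ equals

$$\big(a,\ 0,\ a(1+x)\big)\qquad\text{and}\qquad\Big(\eta,\ \eta+\frac{\theta}{1-\eta},\ 0\Big).$$

All entries lie in $[0,1)$. Both instances satisfy the equation in (6), which for interior scores says that $G$ is stationary. Hence $S$ is the unique pool on both.

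Choose the probabilities of the two instances so that $\mathbb E[P]=\mathbb E[P']=:\pi$. Safe scores satisfy $\mathbb E[G(A)]\le\mathbb E[G(S)]$, so they equal $S$. As $\eta\to0$, the probability of the first instance tends to $x/(1+2x)$, and $\pi-\mathbb E[S]\to ax^2/(1+2x)=\delta$. □

**Proof of Theorem 6:** By Lemma 1, it suffices to find $p,q$ with $p_1=q_1=0$ such that every pool has $a_1>0$.

(a) Let $p$ be uniform on classes $2,\dots,k$ and let $q=e_2$. With weights $\frac12$ and 1, and up to a constant,

$$G(a)=\tfrac12\|a-p\|^2-a_2/\|a\|.$$

Suppose a pool has $a_1=0$. Then $\partial_1G(a)=0$. The second term of $G$ is homogeneous of degree zero, so $a\cdot\nabla G(a)=a\cdot(a-p)=\|a-p\|^2$. The derivative in the direction $e_1-a$ is therefore $-\|a-p\|^2$, which forces $a=p$. But at $p$ the feasible direction $e_2-e_3$ has derivative $-1/\|p\|<0$, a contradiction.

(b) Choose $s\in\Delta$ with $s_1=0$ and all other entries positive, such that $w_1/w_2$ is not constant on $\{s_2,\dots,s_k\}$. For $k=3$ this is the assumption. For $k\ge4$ it is possible because a function that agrees at all positive $x,y$ with $x+y<1$ is constant on $(0,1)$.

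The two hyperplanes $\{(w_l(s_j)u_j)_{j\ge2}:\sum_{j\ge2}u_j=0\}$, for $l=1,2$, are then distinct, so their sum is $\mathbb R^{k-1}$. Hence there are vectors $u,v$ with zero sum and $u_1=v_1=0$ such that

$$w_1(s_j)u_j+w_2(s_j)v_j=-1\qquad\text{for }j\ge2.$$

Take $p=s+\varepsilon u$, $q=s+\varepsilon v$ and unit weights. The rules are bounded, so as $\varepsilon\to0$ the function $G$ converges uniformly to a continuous function with unique minimiser $s$. All pools therefore converge to $s$.

Suppose a pool has $a_1=0$. Some $j\ge2$ has $a_j\ge s_j$, and for small $\varepsilon>0$,

$$\partial_jG(a)=\big(w_1(a_j)+w_2(a_j)\big)(a_j-s_j)-\varepsilon\big(w_1(a_j)u_j+w_2(a_j)v_j\big)>0.$$

Moving mass $\eta$ from class $j$ to class 1 changes $G$ by

$$-\eta\,\partial_jG(a)+o(\eta)+\int_0^\eta t\,(w_1+w_2)(t)\,dt.$$

The integral is $o(\eta)$ because the weights are integrable. So $G$ decreases, a contradiction. □

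**Proof of Theorem 7:** If $\Phi$ contains two exponents above 1, then Theorem 6(b) applies. Otherwise $\Phi$ consists of log-loss and one exponent $\beta>1$, and $\beta=2$ is Theorem 4. In the remaining cases, up to a constant,

$$G(a)=\lambda\sum_j\Big(\frac{a_j^\beta}{\beta}-\frac{p_ja_j^{\beta-1}}{\beta-1}\Big)-\mu\sum_jq_j\ln a_j.$$

At a pool, the partial derivatives on the support of $a$ have a common value $c$. Thus

$$\lambda(a_j-p_j)-\mu q_ja_j^{1-\beta}=c\,a_j^{2-\beta}\qquad\text{whenever }a_j>0.\tag{7}$$

*Case $1<\beta<2$.* Both rules are convex, so by Lemma 2 it suffices to prove $a_i\le\max\{p_i,(k-1)q_i\}$. This is clear if $\lambda\mu=0$. Otherwise the support of $a$ contains those of $p$ and $q$, because at $a_j=0$ the corresponding term would have slope $-\infty$ or value $+\infty$.

Suppose $a_i>\max\{p_i,q_i\}$. Let $J$ be the support of $a$ without $i$, which is non-empty, and let $M=\max_{j\in J}a_j$. Then $M\le1-a_i\le1-q_i$. Equation (7) at $i$ gives $c\ge-\mu q_i/a_i$. Summing (7) over $J$ and using $\sum_{j\in J}(a_j-p_j)<0$, we get

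$$\frac{q_i}{a_i}\sum_{j\in J}a_j^{2-\beta}\ \ge\ \sum_{j\in J}q_ja_j^{1-\beta}\ \ge\ (1-q_i)M^{1-\beta}\ \ge\ M^{2-\beta}.$$

The sum on the left is at most $(k-1)M^{2-\beta}$, so $a_i\le(k-1)q_i$.

*Case $\beta>2$.* Fix $N>1$. Since $k\ge3$, we can choose $p$ with $p_1=0$, all other entries positive, and $p_2^{\beta-2}p_k^{1-\beta}<1/N$. Take $\lambda=1$, $\mu=\varepsilon$, and $q=\eta e_1+(1-\eta)e_k$ with $\eta=\varepsilon/N^2$.

For any $a'$ with positive entries, a pool $a$ satisfies $\mathsf d(a,p)\le\mathsf d(a',p)+\varepsilon\max_j(-\ln a'_j)$, where $\mathsf d$ is the divergence of the power score. Taking $a'$ near $p$ shows that all pools converge to $p$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that every pool has $a_j>0$ for $j\ge2$ and $a_2^{\beta-2}a_k^{1-\beta}<1/N$. Also $a_1>0$, since $q_1>0$.

Summing (7) over $j\ge2$ gives

$$-c\sum_{j\ge2}a_j^{2-\beta}=a_1+\varepsilon(1-\eta)a_k^{1-\beta},$$

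and hence $-c\le a_2^{\beta-2}(a_1+\varepsilon a_k^{1-\beta})\le a_1+\varepsilon/N$. Equation (7) at $j=1$ now gives

$$\frac{\varepsilon\eta}{a_1}=a_1^{\beta-1}-c\le2a_1+\frac\varepsilon N.$$

If $a_1<\varepsilon/(2N)$, then the left side exceeds $2\varepsilon/N$ and the right side is below it. So every pool has $a_1\ge\varepsilon/(2N)=N\eta/2$. Using this tuple and any tuple of the other type in (4) gives $\kappa_k(\Phi)\ge N/2$. As $N$ was arbitrary, the factor is infinite. □
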